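# The Price of Vigilance: Near-Optimal Exploration Scheduling for Tabular Reinforcement Learning under Random Regime Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a changing environment must decide how much to explore while nothing appears to be wrong. We study tabular episodic MDPs that are redrawn, independently and without notice, from a law $\nu$ with probability $\varepsilon$ per episode. We define a quantity $\Lambda$, the *price of vigilance*, through a convex program that weighs exploration cost against the harm of unnoticed changes. For every $\nu$, every learner has per-episode dynamic regret at least an absolute constant times $\Lambda$. A scalar temperature schedule that knows $\nu$ and $\varepsilon$ attains $\Lambda$ plus a gap-dependent learning cost, up to a factor polynomial in the size of the MDP and in $\log(1/\varepsilon)$. Under a margin condition on the gaps, $\Lambda$ is therefore the optimal regret up to a factor $O(\log^3(1/\varepsilon))$.

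For regular parametric drift that satisfies the margin condition and a non-degeneracy condition, the optimal regret is $\varepsilon^{1/2}$, $\varepsilon^{2/3}$ or $\varepsilon$ up to logarithms, according as the least informative policy reveals zero, one, or at least two of the drifting parameters. In the last case the temperature can be zero between reheats.

## 1. Introduction

Reinforcement learning (RL) agents often face rewards and dynamics that change without warning. Some changes show in the trajectories of the current policy. Others are found only by trying something else, and such trials are wasted whenever the environment has stayed the same.

Wang et al. (2026) address this with Adaptive Entropy Scheduling (AES). They bound dynamic regret by a sum of terms $C_1\xi_t/\lambda_t+C_2\lambda_t$, where $\xi_t$ is the drift and $\lambda_t$ the entropy weight. They then set $\lambda_t$ proportional to the square root of a drift proxy built from temporal-difference (TD) errors. Their analysis uses full information, assumes that the proxy dominates the drift, and has no matching lower bound. It leaves its motivating question open: **for a given kind of drift, how much exploration is necessary and sufficient?**

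Worst-case theory cannot settle this, because it treats every change as hidden from the current policy. Assuming that every change is easy to see does not settle it either. When parameters vary continuously, nearly invisible changes are rare but go unnoticed for a long time, and they can dominate the regret.

We answer the question for tabular MDPs that are redrawn from a law $\nu$ at rate $\varepsilon$. Suppose the current model is $M$, its optimal policy is $\pi_M$, and the agent draws policies from a distribution $p$. A change to $M'$ costs about $\Delta_{M'}(\pi_M)$ per episode, where $\Delta$ denotes suboptimality. It persists unnoticed for about $1/(\varepsilon+D_p(M,M'))$ episodes, where $D_p$ is the squared Hellinger distance between trajectory laws. This suggests the trade-off

$$\min_p\ \Big\{\Delta_M(p)+\mathbb E_{M'\sim\nu}\,\frac{\varepsilon\,\Delta_{M'}(\pi_M)}{\varepsilon+D_p(M,M')}\Big\}.$$

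Our main result is that this value, capped at the optimality gap of $M$ and averaged over $M$, **is the optimal regret up to logarithmic factors for every drift law that satisfies a margin condition**. We assume no minimum change size and no separation between changes.

For regular parametric families satisfying the conditions of Theorem 3.5, the formula depends on one integer: the least number $d$ of drifting parameters that a policy reveals. Logarithms are omitted below.

| $d$ | Optimal regret per episode | Sufficient standing temperature |
|---|---|---|
| $0$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |
| $1$ | $\varepsilon^{2/3}$ | $\varepsilon^{2/3}$ |
| $\ge2$ | $\varepsilon$ | $0$ |

The square-root rule is thus the worst case. When $d\ge2$, each change costs only polylogarithmic regret. Outside regular families other exponents occur, and Section 4 exhibits $7/11$.

## 2. Related Work

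### 2.1 Dynamic Regret under Abrupt Changes

With $L$ changes in $T$ episodes, the standard rate is $\widetilde O(\sqrt{LT})$ (Auer et al., 2019; Wei and Luo, 2021; Gerogiannis et al., 2026). In our model this is $\widetilde O(\sqrt\varepsilon)$ per episode. The information-theoretic bandit bounds of Min and Russo (2023) have the same order. Garivier and Moulines (2011) showed that a single hidden change forces regret $\sqrt T$. Our lower bound extends their window argument to a whole distribution of changes, each with its own window length.

For bandits, our drift model is the global switching model of Mellor and Shapiro (2013). Slivkins and Upfal (2008) study steady-state regret under Brownian drift. Our convex program plays the role that the program of Graves and Lai (1997) plays in stationary problems. We know of no published pair of matching bounds that applies to each drift law in a comparably general class.

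### 2.2 Exploration Control: Reactive vs. Standing Exploration

Tokic (2010) and Wang et al. (2026) raise exploration when value errors rise. Mukherjee and Maillard (2019) and Komiyama et al. (2021) dispense with forced exploration in bandits by assuming that the arms change together, subject to conditions on the changes. Our formula quantifies the cost when detectability holds only with some probability.

Our algorithm uses several known components. Inverse-gap weighting is due to Abe and Long (1999). Its policy-cover version for MDPs, and its analysis through Hellinger distance, are due to Foster et al. (2021). Lemma 3.2(a,b) and Lemmas A.1–A.2 are variants of their tools, which we reprove. Count-doubling epochs follow Jaksch et al. (2010), and the window test is in the style of Bifet and Gavaldà (2007).

## 3. Theory

### 3.1 Main Theoretical Claims

Theorem 3.1 shows that the price of vigilance is unavoidable. Theorem 3.3 analyzes a temperature schedule. Theorem 3.4, the main result, combines the two. Theorem 3.5 evaluates the formula for regular parametric drift. All proofs are in Appendix A.

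### 3.2 Random regime changes yield a convex trade-off

**Models.** The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. There are $K=SAH$ triples $x=(h,s,a)$. A *model* $M$ assigns to each triple a law $M(x)$ on a set of $O$ outcomes. The triple and its outcome determine, through known maps, a reward in $[0,1/H]$ and the next state.

Let $\Pi$ be a finite set of at least two Markov policies, for example all deterministic ones with duplicates removed. Let $f_M(\pi)\in[0,1]$ be the expected return, and let $\pi_M$ be its maximizer over $\Pi$, with ties broken in a fixed order. Define

$$\Delta_M(\pi)=f_M(\pi_M)-f_M(\pi),\qquad \gamma(M)=\min_{\pi\ne\pi_M}\Delta_M(\pi).$$

Write $D(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Let $D_\pi(M,M')$ be this quantity for the trajectory laws of $\pi$ in $M$ and $M'$. We extend $f_M$, $\Delta_M$ and $D_\pi$ linearly to distributions $p$ on $\Pi$.

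**Drift.** Fix any law $\nu$ on models, a rate $\varepsilon\in(0,1/2]$, and a number of episodes $T\ge2/\varepsilon$. The first model $M_1$ is drawn from $\nu$. Before each later episode, independently with probability $\varepsilon$, a *change* redraws the model from $\nu$. The periods between changes are *regimes*.

In episode $t$ the learner chooses $\pi_t\in\Pi$, possibly at random, and observes only its own trajectory. Its per-episode dynamic regret is

$$\mathrm{Reg}=\frac1T\,\mathbb E\sum_{t=1}^T\Delta_{M_t}(\pi_t).$$

Let $R^\star$ be the infimum of $\mathrm{Reg}$ over all learners, including those that know $\nu$, $\varepsilon$ and $T$.

**The price of vigilance.** Expectations over $M$ and $M'$ are taken under $\nu$, independently. Define

$$J_M(p)=\Delta_M(p)+\mathbb E_{M'}\frac{\varepsilon\,\Delta_{M'}(\pi_M)}{\varepsilon+D_p(M,M')},\qquad v(M)=\min_pJ_M(p),\tag{1}$$

$$\Lambda=\mathbb E_M\min\{\gamma(M),v(M)\}.\tag{2}$$

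The function $J_M$ is convex, and $v(M)\le J_M(\pi_M)\le1$. Its two terms correspond to the stability and tracking costs of AES. We also need the gap-dependent cost of learning each regime afresh:

$$\tau(M)=\max\{\gamma(M),\sqrt\varepsilon\},\qquad U=\mathbb E_M\frac{\varepsilon}{\tau(M)}.$$

**Theorem 3.1 (Lower bound).** *For every $\nu$, every learner satisfies $\mathrm{Reg}\ge2^{-16}\Lambda$. Moreover, let*

$$s(M)=\frac1T\sum_{t=2}^T\Pr(\pi_t\ne\pi_{t-1}\mid M_t=M)$$

*be the learner's switching frequency in model $M$. Then*

$$\mathrm{Reg}\ge2^{-16}\,\mathbb E_M\min\Big\{\gamma(M),\ \mathbb E_{M'}\frac{\varepsilon\,\Delta_{M'}(\pi_M)}{\varepsilon+s(M)+D_{\pi_M}(M,M')}\Big\}.\tag{3}$$

### 3.3 A scalar temperature schedule attains the trade-off

**The temperature family.** Let $\mu_M^\pi(x)$ be the probability that $\pi$ visits $x$ in $M$. Fix a temperature $\lambda\in(0,1]$. For each $x$, let $\pi_x$ maximize $\mu^\pi_M(x)/(\lambda+\Delta_M(\pi))$ over $\Pi$. The distribution $q_{M,\lambda}$ assigns, for each $x$, weight

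$$\frac1{2K}\cdot\frac{\lambda}{\lambda+\Delta_M(\pi_x)}$$

to $\pi_x$, and assigns the remaining weight to $\pi_M$. Hence $\Delta_M(q_{M,\lambda})\le\lambda/2$ and $q_{M,\lambda}(\pi_M)\ge1/2$. Let $q_{M,0}$ be the point mass at $\pi_M$, and put $\kappa=16H^2K$.

**Lemma 3.2 (One temperature suffices).** *Let $M,M'$ be models, $\lambda\in(0,1]$, $q=q_{M,\lambda}$ and $D_q=D_q(M,M')$.*

*(a) Every $\pi\in\Pi$ satisfies $D_\pi(M,M')\le\frac\kappa2\big(1+\Delta_M(\pi)/\lambda\big)D_q$.*

*(b) $\Delta_{M'}(\pi_M)\le\lambda/2+2\kappa D_q/\lambda$. If $\lambda\le\gamma(M)$ and $D_q<\lambda^2/(8\kappa)$, then $\Delta_{M'}(\pi_M)=0$.*

*(c) $J_M(q_{M,v(M)})\le2\kappa\,v(M)$.*

By (c), the value of the program (1) is itself a near-optimal temperature. Part (b) with $\lambda=\sqrt\varepsilon$ gives $v(M)\le(1+2\kappa)\sqrt\varepsilon$, so no drift law is worse than the square-root case.

**The schedule.** The inputs are $\varepsilon$, a floor temperature $\lambda(M)\in[0,1]$, and a bounded measurable cost index $\rho(M)\ge\varepsilon/\tau(M)$. Both functions are defined on all models. Set

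$$n=\lfloor1/\varepsilon\rfloor,\qquad\beta=(O+3)\log(2Kn),\qquad B=36HK\beta.$$

Time is cut into blocks of $n$ episodes. Each block starts afresh and passes through *levels* $i=0,1,2,\dots$. A level begins with no data and consists of *epochs*, each run as follows.

1. **Choose a belief.** Let $N(x)$ be the number of visits to $x$ in this level before the epoch, and let $\bar M(x)$ be their empirical outcome law. Choose any model $\hat M$ such that $\rho(\hat M)\le2^i\varepsilon$, and $D(\hat M(x),\bar M(x))\le\beta/N(x)$ whenever $N(x)\ge1$. If there is none, go to the next level.
2. **Reheat, then cool.** Put $\tau=\tau(\hat M)$. The first $m=\lfloor8\kappa B/\tau^2\rfloor+1$ episodes of the epoch are *hot* and draw their policy from $q_{\hat M,\tau}$. Later episodes are *cold* and draw it from $q_{\hat M,\lambda(\hat M)}$. As an exception, if $\tau\le\rho(\hat M)$, all episodes of the epoch are hot.
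3. **Test after every episode.** Suppose that, for some $x$ and $w\ge1$, the last $w$ visits to $x$ in this epoch have empirical law $Q$ with $D(Q,\hat M(x))>9\beta/w$. Then go to the next level. Otherwise, if some $x$ has been visited $\max\{1,N(x)\}$ times in this epoch, start a new epoch.

Reheating checks every belief on fresh data, so a belief formed from a mixture of regimes does little harm. The levels try cheap beliefs first. This ties the cost of the belief to the cost of the true models without requiring $v$ to be continuous.

**Theorem 3.3 (Regret of the schedule).** *Suppose $b\ge0$ and*

$$J_M(q_{M,\lambda(M)})\le\rho(M)+b\quad\text{for every model with }\tau(M)>\rho(M).\tag{4}$$

*Then $\mathrm{Reg}\le C H^3K^3\beta^2\,(\mathbb E_M\,\rho(M)+b)$ for an absolute constant $C$.*

### 3.4 The optimal regret for a given drift law

Say that $\nu$ satisfies the *margin condition* if, for some $C_0$, we have $\nu(\gamma(M)\le y)\le C_0y$ for all $y>0$.

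**Theorem 3.4 (Main theorem).** *There is an absolute constant $C$ such that, for every $\nu$, every $\varepsilon\in(0,1/2]$ and every $T\ge2/\varepsilon$,*

$$2^{-16}\Lambda\ \le\ R^\star\ \le\ CH^5K^4\beta^2\,(\Lambda+U).$$

*The upper bound is attained by the schedule with $\lambda=v$ and $\rho=2\kappa\min\{\gamma,v\}+\varepsilon/\tau$. If $\nu$ satisfies the margin condition, then*

$$2^{-16}\Lambda\ \le\ R^\star\ \le\ C'\Lambda\log^3(1/\varepsilon),$$

*where $C'$ does not depend on $\varepsilon$ or $T$.*

### 3.5 Two revealed parameters remove the need for a standing temperature

In this subsection and in Section 4, implied constants may depend on everything except $\varepsilon$ and $T$. Tildes hide powers of $\log(1/\varepsilon)$.

**Regular families.** Let $\theta\mapsto M_\theta$ be continuous on a compact box $\Theta$. Let $\nu$ be the law of $M_\theta$ when $\theta$ has a density bounded above and away from zero. The family is *regular* if each $\pi\in\Pi$ has a $C^1$ map $\phi_\pi$ from a neighborhood of $\Theta$ to $\mathbb R^{d_\pi}$, with everywhere surjective derivative, such that

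$$D_\pi(M_\theta,M_{\theta'})\asymp|\phi_\pi(\theta)-\phi_\pi(\theta')|^2\quad\text{uniformly on }\Theta^2.$$

Thus running $\pi$ reveals $d_\pi\ge0$ parameters. Put

$$d=\min_{\pi\in\Pi}d_\pi,\qquad a=\frac{2}{4-\min\{d,2\}}.$$

The family is *confusable* if some policy $\pi$ with $d_\pi=d$ is uniquely optimal at an interior point $\theta_0$ and suboptimal at an interior point $\theta_1$, where $\phi_\pi(\theta_0)=\phi_\pi(\theta_1)$.

**Theorem 3.5 (Dimension law).** *Consider a regular family that satisfies the margin condition.*

*(i) Run the schedule with $\rho=\varepsilon/\tau$ and the constant floor $\lambda=\varepsilon^a$ if $d<2$, or $\lambda=0$ if $d\ge2$. Then $\mathrm{Reg}=O(\varepsilon^a\log^3(1/\varepsilon))$. This schedule uses $\varepsilon$ and $d$, but no other knowledge of $\nu$.*

*(ii) $R^\star=\Omega(\varepsilon^a)$ if $d<2$ and the family is confusable, or if $d\ge2$ and no single policy is almost surely optimal.*

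*(iii) Suppose $d<2$ and the family is confusable. There is $g>0$ such that, for every learner, the exploration frequency*

$$s_g=\frac1T\sum_{t=2}^T\Pr\big(\pi_t\ne\pi_{t-1},\ \gamma(M_t)\ge g\big)$$

*satisfies*

$$\mathrm{Reg}=\Omega\big(\varepsilon(\varepsilon+s_g)^{d/2-1}\big)\qquad\text{and}\qquad s_g\le\varepsilon+2\,\mathrm{Reg}/g.$$

*Hence every learner with regret $\widetilde O(\varepsilon^a)$ has $s_g=\widetilde\Theta(\varepsilon^a)$. Every learner with $s_g=\widetilde O(\varepsilon)$ has regret $\widetilde\Omega(\varepsilon^{d/2})$.*

**Remark 3.6.** These powers describe the inverse-gap temperature and the frequency of exploration. A Shannon temperature scales differently. A two-action Boltzmann policy with exact values, gap $g$ and temperature $\alpha$ takes the worse action with probability $1/(1+e^{g/\alpha})$. Frequency $\varepsilon^a$ therefore corresponds to $\alpha\sim g/(a\log(1/\varepsilon))$.

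## 4. Examples

**A fixed safe action.** Take two Bernoulli arms. The first has mean $1/2$, and the mean of the second is uniform on $[1/4,3/4]$. The margin condition holds, $d=0$, and the first arm makes the family confusable. Hence $R^\star=\widetilde\Theta(\varepsilon^{1/2})$.

**Fully redrawn MDPs.** Let $A\ge2$. At each triple, draw a Bernoulli reward mean uniformly from $[1/4,3/4]$, with rewards scaled by $1/H$. If $S\ge2$, also draw the transition row uniformly from a coordinate box in the interior of the simplex. All draws are independent, and the reward and next state are sampled independently. Let $\Pi$ be the deterministic Markov policies, with duplicates removed.

By Lemma A.1, the family is regular, with $\phi_\pi$ the parameters of the triples that $\pi$ can visit. For $\pi\ne\pi'$, the difference $f_M(\pi)-f_M(\pi')$ is affine in some reward mean, with slope bounded away from zero. This gives the margin condition. No policy is always optimal, because each action can be best at the last step.

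For a bandit ($S=H=1$), $d=1$ and the family is confusable, so $R^\star=\widetilde\Theta(\varepsilon^{2/3})$. For every $H\ge2$ we have $d\ge2$, so $R^\star=\widetilde\Theta(\varepsilon)$. Under this drift, a second step makes tracking polynomially easier.

The abrupt MuJoCo protocol of Wang et al. (2026) resamples two parameters, mass and friction. Those tasks are not tabular, but Theorem 3.5 suggests why an on-policy signal can work well there.

**A singular family.** The first arm has mean $1/2+u^3/8$, with $u$ uniform on $[0,1]$. Independently, the second has mean $1/4$ or $3/4$ with equal probability. All gaps are at least $1/8$.

When the second arm is optimal, every harmful change is visible on that arm, and $v=O(\varepsilon)$. Otherwise, let $p$ put mass $z$ on the second arm and set $\delta^2=\varepsilon+z$. Then

$$J_M(p)\asymp z+\varepsilon\int_0^1\frac{dy}{\delta^2+(u^3-y^3)^2}\asymp z+\varepsilon\min\{\delta^{-1}u^{-2},\ \delta^{-5/3}\}.$$

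For the upper estimate of the integral, use $|u^3-y^3|\ge\max\{u^2|u-y|,\,|u-y|^3\}$. For the lower estimate, integrate over $[u-\delta/u^2,u]$ if $u^3\ge\delta$, and over $[0,\min\{1,\delta^{1/3}\}]$ otherwise.

Minimizing over $z$ gives $v\asymp\min\{(\varepsilon/u^2)^{2/3},\ \varepsilon^{6/11}\}$ for small $\varepsilon$. The two branches meet at $u=\varepsilon^{1/11}$. Integrating over $u$ and applying Theorem 3.4 gives $R^\star=\widetilde\Theta(\varepsilon^{7/11})$.

## 5. Conclusion

Under independent regime changes and a margin condition, one convex program determines the optimal dynamic regret of tabular RL up to logarithms. Its value is also a near-optimal standing temperature. The required exploration depends on how often a harmful change resembles the old regime under the current policy, as well as on the drift rate.

The schedule needs $\varepsilon$, its general form needs $\nu$, and we do not claim that it is computationally efficient. Gradual drift, dependent regimes and continuous control remain open. So does a tight formula for laws whose learning cost $U$ is much larger than $\Lambda$.

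## References

- Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- Bifet, A. and Gavaldà, R. Learning from time-changing data with adaptive windowing. *SDM*, 2007.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- Gerogiannis, A., Huang, Y.-H., and Veeravalli, V. V. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
- Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
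- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Komiyama, J., Fouché, E., and Honda, J. Finite-time analysis of globally nonstationary multi-armed bandits. arXiv:2107.11419, 2021.
- Mellor, J. and Shapiro, J. Thompson sampling in switching environments with Bayesian online change detection. *AISTATS*, 2013.
- Min, S. and Russo, D. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.
- Mukherjee, S. and Maillard, O.-A. Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits. arXiv:1905.13159, 2019.
- Slivkins, A. and Upfal, E. Adapting to a changing environment: the Brownian restless bandits. *COLT*, 2008.
- Tokic, M. Adaptive ε-greedy exploration in reinforcement learning based on value differences. *KI*, 2010.
- Wang, T., Xia, Z., Chen, X., and Liu, S. Tracking drift: Variation-aware entropy scheduling for non-stationary reinforcement learning. arXiv:2601.19624, 2026.
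- Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

## A. Theory Details and Proofs for Section 3

### A.1 Guide to Appendix A

Appendix A.2 proves two Hellinger inequalities, and Appendix A.3 proves the lower bound. Appendices A.4 and A.5 analyze the temperature family and the schedule. Appendices A.6 and A.7 deduce Theorems 3.4 and 3.5.

### A.2 Technical Preliminaries

We use the following standard facts. The function $\sqrt D$ is a metric, $D$ does not increase under data processing, $D\le\mathrm{KL}$, and total variation distance is at most $\sqrt{2D}$. In particular,

$$|f_M(\pi)-f_{M'}(\pi)|\le\sqrt{2D_\pi(M,M')}.\tag{5}$$

**Lemma A.1.** *For a trajectory with triples $x_1,\dots,x_H$, let $G=\sum_hD(M(x_h),M'(x_h))$. Then*

$$D_\pi(M,M')/H\ \le\ \mathbb E_M^\pi G\ \le\ 4H\,D_\pi(M,M').$$

*Proof.* Put $e_h=\mathbb E_M^\pi D(M(x_h),M'(x_h))$. Let $P_h$ be the trajectory law when the first $h$ outcomes follow $M$ and the rest follow $M'$. Then $D(P_h,P_{h-1})=e_h$. The triangle and Cauchy–Schwarz inequalities give $D_\pi\le(\sum_h\sqrt{e_h})^2\le H\sum_he_h$.

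For the other bound, let $Q$ and $Q'$ be the joint laws of $x_h$ and its outcome under $M$ and $M'$. Let $Q''$ draw $x_h$ as in $M$ and its outcome from $M'(x_h)$. Data processing gives $D(Q,Q')\le D_\pi$ and $D(Q',Q'')\le D_\pi$. Hence $e_h=D(Q,Q'')\le4D_\pi$. ∎

**Lemma A.2.** *A learner starts from a random history, runs a fixed number of episodes, and then chooses one more policy. Let $P$ and $P'$ be the laws of this experiment when those episodes take place in $M$ and in $M'$, with the same law of the starting history. Let $E$ be an event on which the sum of $D_{\pi_t}(M,M')$ over the episodes run is at most $\eta\le1$. Then $|P(E)-P'(E)|\le\sqrt{2\eta}$.*

*Proof.* Halt the experiment just before any episode that would raise the sum above $\eta$. This changes neither probability of $E$.

We claim that, from any history with remaining budget $y$, the two continuation laws have affinity $1-D$ at least $1-y$. This follows by backward induction. The affinity is $1$ once the experiment has ended. Running a policy with $D_\pi=z\le y$ gives affinity at least $(1-z)(1-y+z)\ge1-y$. Averaging over the common policy choice preserves the bound.

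The halted experiments therefore satisfy $D\le\eta$, which proves the lemma. ∎

### A.3 Proof of Theorem 3.1

Define the learner's average behavior in model $M$ by

$$\bar p_M(\pi)=\frac1T\sum_{t=1}^T\Pr(\pi_t=\pi\mid M_t=M),\qquad r(M)=\Delta_M(\bar p_M).$$

Every $M_t$ has law $\nu$, so $\mathrm{Reg}=\mathbb E_M\,r(M)$. Call $M$ *quiet* if $\gamma(M)>0$ and $r(M)\le\gamma(M)/64$. All other models satisfy $\gamma(M)\le64\,r(M)$.

**A window for each change.** Fix a quiet $M$ and any $M'$. Put

$$\bar D=D_{\bar p_M}(M,M'),\qquad w=1+\Big\lfloor\frac{2^{-10}}{\varepsilon+\bar D}\Big\rfloor.$$

Then $w\le1/\varepsilon\le T/2$, $(1-\varepsilon)^{w-1}\ge1/2$ and $(1-\varepsilon)^w\ge1/4$.

Draw $t$ uniformly from $\{2,\dots,T-w+1\}$, condition on $M_{t-1}=M$, and consider the window $t,\dots,t+w-1$. Let $P$ be the law given no change in the window. Let $P'$ be the law given a change to $M'$ at $t$ and no other change in the window. The history before $t$ has the same law under both.

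**Behavior without a change.** Fix $0\le i<w$. For each value of $t$, the event that no change occurs at $t,\dots,t+i$ has probability at least $1/4$. It is independent of $M_{t-1}$, and on it $M_{t+i}=M_{t-1}$. Conditioning on this event therefore increases $\Pr(\pi_{t+i}=\pi\mid M_{t+i}=M)$ by a factor of at most $4$. Since $t$ takes at least $T/2$ values,

$$P(\pi_{t+i}=\pi)\le8\,\bar p_M(\pi)\quad\text{for all }\pi\in\Pi\tag{6}$$

and $\nu$-almost every $M$.

By (6), the expected number of episodes in the window that do not use $\pi_M$ is at most $8w\,r(M)/\gamma(M)\le w/8$. The expected sum of $D_{\pi_{t+i}}(M,M')$ over the first $w-1$ episodes is at most $8(w-1)\bar D\le2^{-7}$.

Let $E$ be the event that $\pi_M$ is used at least $w/2$ times and that this sum is at most $2^{-5}$. Markov's inequality gives $P(E)\ge1/2$. Lemma A.2 then gives $P'(E)\ge1/4$. So the expected regret in the window under $P'$ is at least $w\Delta_{M'}(\pi_M)/8$.

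**Summing over changes.** Windows that start at a change and contain no other change are disjoint. Consequently,

$$T\cdot\mathrm{Reg}\ \ge\ \mathbb E_{M,M'}\Big[\mathbf 1\{M\text{ quiet}\}\,(T-w)\,\varepsilon(1-\varepsilon)^{w-1}\,\frac{w\Delta_{M'}(\pi_M)}8\Big].$$

Since $w\ge2^{-10}/(\varepsilon+\bar D)$, this yields

$$\mathrm{Reg}\ \ge\ 2^{-15}\,\mathbb E_{M,M'}\Big[\mathbf 1\{M\text{ quiet}\}\,\frac{\varepsilon\Delta_{M'}(\pi_M)}{\varepsilon+\bar D}\Big].\tag{7}$$

For quiet models use $v(M)\le J_M(\bar p_M)$, and for the others use $\gamma(M)\le64\,r(M)$. Then (7) gives $\Lambda\le(64+2^{15})\,\mathrm{Reg}\le2^{16}\,\mathrm{Reg}$.

**The switching bound.** Repeat the argument with $\bar D=s(M)+D_{\pi_M}(M,M')$. Now let $E$ be the event that $\pi_M$ is used throughout the window.

By (6), $P(\pi_t\ne\pi_M)\le1/8$. The argument for (6) also gives $P(\pi_{t+i}\ne\pi_{t+i-1})\le8s(M)$ for $1\le i<w$. Thus $P(E)\ge7/8-2^{-7}\ge1/2$. On $E$, the Hellinger sum over the first $w-1$ episodes is at most $2^{-10}$, so $P'(E)\ge1/4$.

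Inequality (7) therefore holds with the new $\bar D$. Together with $\gamma\le64r$ for models that are not quiet, it proves (3). ∎

### A.4 Proof of Lemma 3.2

(a) The choice of $\pi_x$ and its weight give, for every $\pi$ and $x$,

$$\mu_M^\pi(x)\le2K\big(1+\Delta_M(\pi)/\lambda\big)\,\mu_M^q(x),$$

where $\mu^q_M$ is the $q$-average of the visit probabilities. Applying both sides of Lemma A.1,

$$D_\pi\le H\,\mathbb E_M^\pi G\le2HK\big(1+\Delta_M(\pi)/\lambda\big)\mathbb E_M^qG\le8H^2K\big(1+\Delta_M(\pi)/\lambda\big)D_q.$$

(b) Put $u=\Delta_M(\pi_{M'})$. Apply (5) and (a) to $\pi_{M'}$ and $\pi_M$:

$$\Delta_{M'}(\pi_M)\le-u+2\sqrt{(\lambda+u)\,\kappa D_q/\lambda}\le-u+\frac{\lambda+u}2+\frac{2\kappa D_q}\lambda.$$

This proves the first claim. Now suppose $\lambda\le\gamma(M)$ and $\Delta_{M'}(\pi_M)>0$. Then $\pi_{M'}\ne\pi_M$, so $u\ge\lambda$. The first inequality above gives $u<2\sqrt{2u\kappa D_q/\lambda}$. Hence $D_q>\lambda u/(8\kappa)\ge\lambda^2/(8\kappa)$, which proves the second claim.

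(c) If $v(M)=0$, then $\Delta_{M'}(\pi_M)=0$ almost surely, and so $J_M(\pi_M)=0$. Otherwise take $\lambda=v(M)$ and let $p$ minimize $J_M$. Then $\Delta_M(p)\le\lambda$, and averaging (a) over $p$ gives $D_p\le\kappa D_q$ for every $M'$. Hence $J_M(q)\le\lambda/2+\kappa J_M(p)\le2\kappa\,v(M)$. ∎

### A.5 Proof of Theorem 3.3

We analyze one full block, which also bounds a final incomplete block. Let $\hat M_t$ be the belief and $p_t$ the policy distribution in episode $t$. Both are determined before that episode, so the expected regret of the block is $\mathbb E\sum_t\Delta_{M_t}(p_t)$.

A *piece* is a maximal run of episodes that lie in one epoch and one regime. Let $G_t\in[0,H]$ be the variable of Lemma A.1 for the pair $(M_t,\hat M_t)$ and the trajectory of episode $t$.

**Step 1: a good event.** Condition on the change times and the models. Let $\mathbb E_t$ denote expectation given also the history before episode $t$. Let $\mathcal G$ be the event that both of the following hold.

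- **(G1)** Every run of $w$ consecutive visits to a triple $x$ within one regime has an empirical law $Q$ with $D(Q,M(x))\le\beta/w$, where $M$ is the model of the regime.
- **(G2)** Every interval of episodes satisfies $\sum\mathbb E_tG_t\le2\sum G_t+2H\beta$.

For (G1), draw the outcomes of successive visits to each triple in each regime in advance. There are at most $Kn^2$ runs to consider. For the empirical law $Q$ of $w$ independent samples from a law $Q_0$ on $O$ points, the method of types gives $\Pr(\mathrm{KL}(Q\|Q_0)>y)\le(w+1)^Oe^{-wy}$ (Cover and Thomas, 2006, Theorem 11.2.1). So (G1) fails with probability at most $Kn^2(n+1)^Oe^{-\beta}\le1/(2n)$.

For (G2), use $e^{-y}\le1-y/2$ on $[0,1]$. It shows that $\exp\big(\sum(\mathbb E_tG_t/2-G_t)/H\big)$ is a supermartingale from any fixed starting episode. So (G2) fails with probability at most $n^2e^{-\beta}\le1/(2n)$.

Thus $\Pr(\mathcal G^c)\le1/n$, and $\mathcal G^c$ contributes at most $1$ to the expected regret of the block.

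**Step 2: each piece carries little information.** We claim that, on $\mathcal G$, every piece satisfies

$$\sum_{t\in\text{piece}}D_{p_t}(M_t,\hat M_t)\le B.\tag{8}$$

Let $M$ and $\hat M$ be the model and belief of the piece. Suppose $x$ is visited $w\ge1$ times in the piece before its last episode. These visits passed the test, so (G1) and the triangle inequality give $D(M(x),\hat M(x))\le16\beta/w$.

Summing over $x$ and adding the last episode gives $\sum G_t\le16K\beta+H\le17K\beta$. By (G2), $\sum\mathbb E_tG_t\le36K\beta$. Lemma A.1 now gives (8).

**Step 3: beliefs are not much costlier than the true models.** Let $k$ be the number of changes after the first episode of the block. Let $\rho^\ast\ge\varepsilon$ be the largest cost index among the block's $k+1$ models, and put $i^\ast=\lceil\log_2(\rho^\ast/\varepsilon)\rceil$.

On $\mathcal G$, the schedule cannot leave a level $i\ge i^\ast$ while all of that level's episodes lie in one regime. Indeed, by (G1) the model $M$ of that regime is an admissible belief. Any admissible $\hat M$ satisfies $D(\hat M(x),M(x))\le4\beta/N(x)$ when $N(x)\ge1$. A tested window then has $w\le N(x)$, so its empirical law $Q$ satisfies

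$$\sqrt{D(Q,\hat M(x))}\le\sqrt{\beta/w}+2\sqrt{\beta/N(x)}\le3\sqrt{\beta/w}.$$

If $N(x)=0$, then $w=1$ and the test passes because $D\le1$.

Leaving a level $i\ge i^\ast$ therefore requires a change inside that level. So the top level is at most $i^\ast+k$. Put $Z=2^{k+1}\rho^\ast$. On $\mathcal G$, every level used has $2^i\varepsilon\le Z$, and hence every belief has $\rho(\hat M)\le Z$.

Each new epoch within a level follows the doubling of a count or a first visit to a triple. A level thus has at most $K(2+\log_2n)\le K\beta$ epochs. At level $i$ we have $1/\tau(\hat M)\le\rho(\hat M)/\varepsilon\le2^i$. Summing over levels, on $\mathcal G$,

$$\sum_{\text{epochs}}\frac1\tau\ \le\ \sum_{\text{pieces}}\frac1\tau\ \le\ (2K\beta+k)\,\frac Z\varepsilon.\tag{9}$$

Given $k$, the models are independent draws from $\nu$. The variable $k$ is binomial with mean at most $1$, so $\mathbb E\,8^k\le e^7$. Therefore

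$$\mathbb E[(k+1)Z]\le\mathbb E[(k+1)^22^{k+1}]\ \mathbb E_M\rho\le2e^7\,\mathbb E_M\rho.\tag{10}$$

**Step 4: the regret of one episode.** Write $M=M_t$, $\hat M=\hat M_t$, $\hat\pi=\pi_{\hat M}$, $p=p_t$ and $\tau=\tau(\hat M)$. All distances in this step are between $M$ and $\hat M$. Use (5), the inequality $\sqrt{2y}\le\tau/2+y/\tau$, and $p(\hat\pi)\ge1/2$:

$$\begin{aligned}
\Delta_M(p)&\le\Delta_M(\hat\pi)+\Delta_{\hat M}(p)+\sum_{\pi\ne\hat\pi}p(\pi)\big(\sqrt{2D_\pi}+\sqrt{2D_{\hat\pi}}\big)\\
&\le\Delta_M(\hat\pi)+\Delta_{\hat M}(p)+\tau\,(1-p(\hat\pi))+D_p/\tau.
\end{aligned}$$

In a hot episode, Lemma 3.2(b) then gives

$$\Delta_M(p)\le2\tau+3\kappa D_p/\tau.\tag{11}$$

In a cold episode, $\tau>\rho(\hat M)\ge\varepsilon/\tau$, which forces $\tau=\gamma(\hat M)$. Hence $\tau(1-p(\hat\pi))\le\Delta_{\hat M}(p)$, and (4) gives

$$\Delta_M(p)\le\Delta_M(\hat\pi)+2(\rho(\hat M)+b)+D_p/\tau.\tag{12}$$

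Consider the terms $2\tau$ in (11). If $\tau\le\rho(\hat M)$, each is at most $2Z$ on $\mathcal G$. Otherwise they total at most $2\tau m\le18\kappa B/\tau$ over the epoch. Combining (8), (9), (11) and (12), on $\mathcal G$,

$$\sum_t\Delta_{M_t}(p_t)\le21\kappa B(2K\beta+k)\frac Z\varepsilon+2n(Z+b)+Y,\qquad Y=\sum_{t\text{ cold}}\Delta_{M_t}(\pi_{\hat M_t}).\tag{13}$$

**Step 5: only new changes contribute to $Y$.** Work on $\mathcal G$. Suppose the first piece of an epoch contains a cold episode. Then it also contains $m$ hot episodes, and (8) gives

$$D_{q_{\hat M,\tau}}(M,\hat M)\le B/m<\tau^2/(8\kappa).$$

Here $\tau=\gamma(\hat M)$, so Lemma 3.2(b) shows that $\pi_{\hat M}$ is optimal in $M$. Such a piece contributes nothing to $Y$.

Every other piece starts with a change, say at episode $t$. Let $q_t=q_{\hat M_t,\lambda(\hat M_t)}$. By (8), the number of cold episodes in the piece is at most

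$$\min\Big\{n,\ \frac B{D_{q_t}(M_t,\hat M_t)}\Big\}\le\frac{2B}{\varepsilon+D_{q_t}(M_t,\hat M_t)}.$$

Therefore

$$Y\mathbf 1_{\mathcal G}\le2B\sum_t\mathbf 1\{\text{change at }t,\ \tau(\hat M_t)>\rho(\hat M_t)\}\,\frac{\Delta_{M_t}(\pi_{\hat M_t})}{\varepsilon+D_{q_t}(M_t,\hat M_t)}.$$

Now take expectations without conditioning on the models. A change at $t$ has probability $\varepsilon$, and both the change and the new model are independent of $\hat M_t$. Given $\hat M_t$, the $t$-th summand therefore has expectation zero if $\tau(\hat M_t)\le\rho(\hat M_t)$. Otherwise its expectation is exactly the second term of $J_{\hat M_t}(q_t)$.

That term is at most $1$, and by (4) it is at most $\rho(\hat M_t)+b$. Since $\rho(\hat M_t)\le Z$ on $\mathcal G$ and $\Pr(\mathcal G^c)\le1/n$,

$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le2B\big(n(\mathbb EZ+b)+1\big).\tag{14}$$

**Step 6: conclusion.** Combine (10), (13) and (14), using $n\le1/\varepsilon$ and $\mathbb E_M\rho\ge\varepsilon$. The expected regret of a block is at most an absolute constant times $\kappa BK\beta\,(\mathbb E_M\rho+b)/\varepsilon$. There are $\lceil T/n\rceil\le4\varepsilon T$ blocks, and $\kappa BK\beta=576H^3K^3\beta^2$. ∎

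### A.6 Proof of Theorem 3.4

The lower bound is Theorem 3.1. For the upper bound, take $\lambda=v$ and $\rho=2\kappa\min\{\gamma,v\}+\varepsilon/\tau$.

If $\tau(M)>\rho(M)$, then $\tau(M)=\gamma(M)$ and $\gamma(M)>\min\{\gamma(M),v(M)\}$. The minimum therefore equals $v(M)$, and Lemma 3.2(c) gives (4) with $b=0$. Since $\mathbb E_M\rho=2\kappa\Lambda+U$, Theorem 3.3 proves the first claim.

Under the margin condition,

$$U\le\varepsilon\int_0^{1/\sqrt\varepsilon}\nu(\gamma\le1/y)\,dy\le\varepsilon\big(1+C_0\log(1/\varepsilon)\big).\tag{15}$$

Let $\Delta_0=\min_\pi\mathbb E_{M'}\Delta_{M'}(\pi)$. If $\Delta_0=0$, one policy is almost surely optimal, so $R^\star=0$ and there is nothing to prove. Otherwise $\varepsilon+D_p\le2$ gives $v(M)\ge\varepsilon\Delta_0/2$ for every $M$. Hence

$$\Lambda\ge\varepsilon\,\mathbb E_M\min\{\gamma(M),\Delta_0/2\}=\Omega(\varepsilon).\tag{16}$$

So $U=O(\Lambda\log(1/\varepsilon))$. Since $\beta=O(\log(1/\varepsilon))$, the second claim follows. ∎

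### A.7 Proof of Theorem 3.5

**Part (i).** By the submersion theorem, near each point of $\Theta$ the map $\phi_\pi$ is a coordinate projection in a $C^1$ chart. By compactness, the probability that $\phi_\pi(\theta')$ lies in a given ball of radius $y$ is $O(y^{d_\pi})$, uniformly in the center.

Let $M$ be any model, not necessarily in the family. Any two parameters in the set $\{\theta':D_\pi(M,M_{\theta'})\le y^2\}$ give models whose $D_\pi$ is at most $4y^2$. Their images under $\phi_\pi$ thus lie in a ball of radius $O(y)$. Hence, uniformly in $M$ and $\pi$,

$$\nu\{M':D_\pi(M,M')\le y^2\}=O(y^d)\qquad(0<y\le1).$$

Integrating this tail bound gives, for $0<\lambda\le1$,

$$\mathbb E_{M'}\min\Big\{\frac1{D_\pi(M,M')},\frac1\lambda\Big\}=\begin{cases}O(\lambda^{d/2-1}),&d<2,\\ O(1+\log(1/\lambda)),&d\ge2.\end{cases}\tag{17}$$

If $d\ge2$, apply (17) with $\lambda=\varepsilon$. It gives $J_M(\pi_M)=O(\varepsilon\log(1/\varepsilon))$.

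If $d<2$, let $q=q_{M,\lambda}$. Lemma 3.2(b) gives $\Delta_{M'}(\pi_M)\le\lambda/2+\min\{1,2\kappa D_q/\lambda\}$. Also $D_q\ge D_{\pi_M}/2$. So

$$J_M(q)\le\lambda+2\kappa\varepsilon\,\mathbb E_{M'}\min\Big\{\frac1{D_{\pi_M}},\frac1\lambda\Big\}=O(\lambda+\varepsilon\lambda^{d/2-1}).$$

This is $O(\varepsilon^a)$ at $\lambda=\varepsilon^a$, because $a(2-d/2)=1$.

In both cases (4) holds with $b=O(\varepsilon^a\log(1/\varepsilon))$. Since $\mathbb E_M\rho=U$, Theorem 3.3 and (15) prove (i).

**Part (ii).** For $d\ge2$, use (16) and Theorem 3.1. For $d<2$, take $\pi$, $\theta_0$ and $\theta_1$ from the definition of confusability. By continuity there are $g>0$ and neighborhoods $\Theta_0\ni\theta_0$ and $\Theta_1\ni\theta_1$ such that:

- on $\Theta_0$, the policy $\pi$ is optimal and $\gamma\ge g$;
- on $\Theta_1$, the suboptimality of $\pi$ is at least $g$.

Apply the submersion theorem at $\theta_1$ and shrink $\Theta_0$. Then, uniformly over $\theta\in\Theta_0$ and $0<y\le2$, the set $\{\theta'\in\Theta_1:D_\pi(M_\theta,M_{\theta'})\le y\}$ has probability $\Omega(y^{d/2})$. Hence

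$$\mathbb E_{M'}\frac{\varepsilon\,\Delta_{M'}(\pi)}{y+D_\pi(M_\theta,M')}=\Omega(\varepsilon y^{d/2-1}).\tag{18}$$

Suppose $p$ puts mass $z$ outside $\pi$. Then $\Delta_{M_\theta}(p)\ge gz$ and $D_p\le D_\pi+z$. By (18),

$$J_{M_\theta}(p)\ge gz+\Omega\big(\varepsilon(\varepsilon+z)^{d/2-1}\big).$$

The first term is $\Omega(\varepsilon^a)$ if $z\ge\varepsilon^a$, and the second is $\Omega(\varepsilon^a)$ otherwise. Since $\Theta_0$ has positive probability, $\Lambda=\Omega(\varepsilon^a)$. Theorem 3.1 completes (ii).

**Part (iii).** Keep $g$ and $\Theta_0$ from part (ii). We have $s_g=\mathbb E_M[s(M)\mathbf 1\{\gamma(M)\ge g\}]$. By Markov's inequality, $s(M_\theta)=O(s_g)$ on at least half of the probability mass of $\Theta_0$. Applying (3), and (18) with $y=\varepsilon+s(M_\theta)$, gives

$$\mathrm{Reg}=\Omega\big(\min\{g,\ \varepsilon(\varepsilon+s_g)^{d/2-1}\}\big).$$

The second entry of the minimum is at most $1$, so this is the first inequality of (iii).

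For the second inequality, suppose $\pi_t\ne\pi_{t-1}$, $\gamma(M_t)\ge g$, and no change occurs at $t$. Then one of the episodes $t-1$ and $t$ has regret at least $g$. Each episode is counted at most twice, and changes have frequency at most $\varepsilon$. So $s_g\le\varepsilon+2\,\mathrm{Reg}/g$.

The two consequences follow by substitution, using $a<1$ and $(1-a)/(1-d/2)=a$. ∎
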